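\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calf}{\mathcal F}
\newcommand{\calw}{\mathcal W}
\newcommand{\calc}{\mathcal C}
\newcommand{\calu}{\mathcal U}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfD}{\mathsf D}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniqueness without stability for backward stochastic differential equations driven by a marked point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
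\maketitle

\begin{abstract}\noindent
We consider scalar backward stochastic differential equations (BSDEs) driven by a Poisson point process with uniform marks. The generator is bounded, Lipschitz in $z$, and has a concave modulus of continuity $\rho$ in $y$. Under Osgood's condition on $\rho$ the solution is stable. For every other $\rho$ we construct a single path-dependent generator with the following property: every Borel function $[0,1]\to[0,1]$ is the map $a\mapsto Y_0$ along a segment $\xi^0+a\xi^1$ of bounded terminal conditions, each of which has exactly one solution in the natural filtration. For this generator the approximation by equations with finitely many jumps can converge to a wrong value, and no scheme that is Borel in the terminal condition converges for all uniquely solvable data. Arbitrary Borel dependence also occurs for unique $L^p$ solutions of two-dimensional Brownian systems. As an application we obtain a two-dimensional mean-field BSDE, with a bounded H\"older continuous random generator, that has no $L^p$ solution in the Brownian filtration.
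\end{abstract}

\section{Introduction}

We study the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t+\int_t^1\!\!\int_K Z_s(x)\,\mu(ds,dx)=\xi+\int_t^1 f(s,Y_{s-},Z_s(\cdot))\,ds,\qquad t\in[0,1].
\end{equation}
Here $\mu$ is the random measure of a marked point process with mark space $K$. The data are the terminal condition $\xi$ and the generator $f$, and one looks for a real adapted process $Y$ and a predictable field $Z$.

Nonlinear BSDEs go back to Pardoux and Peng \cite{PP}. For point processes and Lipschitz generators, the $L^2$ theory is due to Confortola and Fuhrman \cite{CF13}, the $L^1$ theory to Confortola, Fuhrman and Jacod \cite{CFJ}, and the $L^p$ theory to Confortola \cite{C}. The last two papers also show how to reach the solution: stop the process at its $m$-th jump, solve the resulting ordinary differential equations, and let $m\to\infty$.

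How much of this survives when the generator is only continuous? For several other kinds of equations, uniqueness alone is enough. An ordinary differential equation with continuous coefficients depends continuously on its data wherever it is uniquely solvable \cite[Chapter II]{Ha}. For forward stochastic equations with continuous coefficients, pathwise uniqueness gives stability and convergence of the Euler scheme \cite{KN,GK}. For scalar Brownian BSDEs with a continuous generator of linear growth, which are solvable by \cite{LSM}, Jia and Yu \cite{JY} proved that uniqueness is equivalent to continuous dependence. That theory rests on the comparison theorem, which fails for systems and, in general, in the presence of jumps \cite{BBP}. We know of no earlier result that decides the question in these two cases.

Our first result, Theorem \ref{main}, is that for \eqref{bsde} uniqueness implies no regularity beyond Borel measurability. Let $\mu$ be Poisson with uniform marks, and let $\rho$ be a concave modulus with $\int_0^1dr/\rho(r)<\infty$. Examples are $r^\theta$ with $\theta<1$, and moduli equal to $r\log^2(1/r)$ near $0$. We construct a bounded generator that satisfies all the assumptions of \cite{C}, except that its modulus in $y$ is a multiple of $\rho$. For every Borel $\varphi:[0,1]\to[0,1]$ there are then bounded $\xi^0,\xi^1$ such that the equation with $\xi=\xi^0+a\xi^1$ has exactly one solution for each $a\in[0,1]$, and
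\[
Y_0=\varphi(a).
\]
Conversely, only Borel functions can arise in this way.

Section \ref{s-approx} treats approximation. If $\int_0^1dr/\rho(r)=\infty$, a standard argument gives stability and convergence of the scheme of \cite{C}, so the condition on $\rho$ is sharp. For our generator, on the other hand, there is a terminal condition for which the scheme gives $0$ for all $m\ge7$, while the unique solution has $Y_0=1$. Changing the scheme does not help: no Borel function of $\xi$ agrees with $Y_0$ on all uniquely solvable data. It also follows that the nonlinear Kolmogorov equation of a pure jump Markov process, which is well posed in the Lipschitz case \cite{CF14}, may have no Borel solution when the nonlinearity is only continuous. For nondegenerate diffusions, in contrast, such Markovian solutions exist \cite{HLP}; see \cite{HSW} for the infinite horizon.

In Section \ref{s-brown} we obtain the same arbitrary Borel dependence for two-dimensional Brownian systems whose generator does not depend on $z$, among solutions whose stochastic integral is a martingale. By \cite{JY} the dimension cannot be lowered. We apply this to mean-field BSDEs, which are well posed for Lipschitz generators \cite{BLP}; see \cite{CN} for existence results beyond the Lipschitz case. We construct one with a bounded uniformly continuous generator and no solution in that class. The earlier example without a strong solution in \cite{BE} is of a different kind: it is built on Tsirelson's equation and its generator depends on the path of $Y$.

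The mechanism is as follows. A non-Osgood differential equation can turn any nonzero number into its sign, but it has many solutions when the number is zero. To decide whether $\alpha>0$ without losing uniqueness, we apply it to $\alpha-2^{-n}\kappa$. Here $n$ counts the jumps, and $\kappa$ is a functional of the values taken by the solution after the next jump. This functional is always strictly positive, which settles the case $\alpha\le0$. Its infimum is zero, and when $\alpha>0$ the solution is forced to oscillate in the mark fast enough to make $\kappa<\alpha$. The resulting exact test can be iterated along any well-founded tree.

The ingredients taken separately are classical. The sign amplifier is a variant of Perron's example of non-uniqueness, and $\kappa$ is modelled on the Bolza--Young variational problem without a minimizer \cite{Yo}. Unique solutions of unbounded Borel complexity are known for antidifferentiation \cite{DK}, and related results exist for ordinary differential equations with discontinuous coefficients \cite{BG}.

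Two restrictions apply throughout. Our generators are random and built for the purpose. Existence and uniqueness refer, as in \cite{C}, to solutions adapted to the natural filtration of the noise; we make no claim about weak solutions on larger spaces.

\section{The setting}\label{s-setting}

Let $K=[0,3)$, and let $\mu$ be a Poisson random measure on $[0,1]\times K$ with compensator $dt\,dx$. We write $S_1<S_2<\cdots$ for its jump times, with $S_n=\infty$ if there are fewer than $n$ jumps, and $(\calf_t)$ for its completed natural filtration. In the notation of \cite{C}, $A_t=3t$ and $\phi$ is the uniform law.

A \emph{history of depth $n$} is a sequence $D=((t_1,x_1),\dots,(t_n,x_n))$ with $0<t_1<\dots<t_n<1$ and $x_i\in K$. The set $H_n$ of these sequences carries Lebesgue measure, and $H_0=\{\emptyset\}$ carries a unit mass. We put $H=\bigcup_nH_n$, $\tau(D)=t_n$ and $\tau(\emptyset)=0$. For $t>\tau(D)$, the history $D\oplus(t,x)$ is obtained by appending $(t,x)$ to $D$. Let $\sfD_t$ be the history of $\mu$ up to time $t$. Every bounded $\calf_1$-measurable $\xi$ is a.s.\ equal to $g(\sfD_1)$ for a bounded Borel function $g$ on $H$.

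A \emph{modulus} is a continuous, nondecreasing, concave function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1dr/\rho(r)=\infty$. Since $r\wedge1\le\rho(r)/\rho(1)$, a bounded Lipschitz function has a multiple of $\rho$ as a modulus of continuity.

\begin{hypothesis}\label{hyp}
$f(\omega,t,y,\zeta)=F(\sfD_{t-}(\omega),t,y,\zeta)$, where $F$ is a bounded Borel function on $H\times[0,1]\times\R\times L^1(K)$ and, for some constant $C$,
\[
|F(D,t,y,\zeta)-F(D,t,y',\zeta')|\le C\big(\rho(|y-y'|)+\|\zeta-\zeta'\|_{L^1(K)}\big).
\]
\end{hypothesis}

\begin{definition}
A \emph{solution} of \eqref{bsde} is a pair formed by a c\`adl\`ag adapted process $Y$ and a predictable field $Z$, with $\int_0^1\int_K|Z_t(x)|\,dx\,dt<\infty$ a.s., for which \eqref{bsde} holds a.s.\ for all $t$. Two solutions are identified if the processes $Y$ are indistinguishable and the fields $Z$ agree $d\PP\,dt\,dx$-a.e.
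\end{definition}

We use the following case of the reduction to ordinary differential equations in \cite[Lemma 7]{CFJ}; see also \cite[Section 4.2]{C}.

\begin{lemma}\label{reduction}
Assume Hypothesis \ref{hyp} and let $\xi=g(\sfD_1)$ be bounded. The solutions of \eqref{bsde} are the pairs
\[
Y_t=y_{\sfD_t}(t),\qquad Z_t(x)=y_{\sfD_{t-}\oplus(t,x)}(t)-y_{\sfD_{t-}}(t),
\]
where $(D,t)\mapsto y_D(t)$ is Borel and, for a.e.\ $D\in H$ and all $t\in[\tau(D),1]$,
\begin{equation}\label{ode}
y_D(t)=g(D)+\int_t^1F\big(D,s,y_D(s),\,y_{D\oplus(s,\cdot)}(s)-y_D(s)\big)\,ds .
\end{equation}
\end{lemma}

Indeed, the formula for $Z$ expresses the jumps of $Y$, and \eqref{ode} is \eqref{bsde} on the event that no jump follows $D$, which has positive conditional probability. Note that \eqref{ode} gives $|y_D-g(D)|\le\sup|F|$. Hence every solution is bounded and lies in all the spaces $L^p_\beta$ of \cite{C}.

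We shall need the truncations
\[
\chi(y)=\max(-1,\min(y,1)),\qquad \chi_0(y)=\max(-2,\min(y,0)).
\]
If $\rho$ is not Osgood, let $R:[0,\infty)\to[0,\infty)$ be the inverse of $r\mapsto\int_0^rds/\rho(s)$. Then $R(0)=0$, $R>0$ elsewhere, and $R'=\rho(R)$. For $0<c\le1$ we define
\begin{equation}\label{Gamma}
\Gamma_c(s,y)=cR'(s)\,\chi\Big(\frac{y}{cR(s)}\Big)\quad(0<s\le1),\qquad \Gamma_c(0,y)=0 .
\end{equation}
We have $|\Gamma_c|\le\rho(R(1))$. Since $\rho$ is nondecreasing and $\rho(r)/r$ is nonincreasing,
\begin{equation}\label{Gmod}
|\Gamma_c(s,y)-\Gamma_c(s,y')|\le\rho(R(s))\min\Big(\frac{|y-y'|}{R(s)},2\Big)\le2\rho(|y-y'|).
\end{equation}

\section{The backward equation}\label{s-main}

\begin{theorem}\label{main}
Let $\mu$ be as in Section \ref{s-setting} and let $\rho$ be a modulus that is not Osgood. There is a generator $f$ satisfying Hypothesis \ref{hyp} with the following property. For every Borel function $\varphi:[0,1]\to[0,1]$ there are bounded $\calf_1$-measurable variables $\xi^0,\xi^1$ such that, for every $a\in[0,1]$, equation \eqref{bsde} with $\xi=\xi^0+a\xi^1$ has exactly one solution, and this solution satisfies $Y_0=\varphi(a)$.
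\end{theorem}

We first write Borel functions as iterated sign tests, and then construct an equation that carries out these tests.

\subsection{Codes for Borel functions}

Let $\calw$ be the set of finite words of positive integers, including the empty word $\emptyset$. We write $uj$ for the word $u$ followed by $j$. A \emph{code} is an element $\delta$ of the compact metrizable space $\calc=[-2,0]^{\calw}$. It is \emph{well founded} if, for every infinite sequence $j_1,j_2,\dots$, we have $\delta_{j_1\cdots j_k}=-1$ for all large $k$.

A well founded code gives an induction principle. Suppose that a property of words holds at $u$ whenever $\delta_u=-1$, and also whenever it holds at every $uj$. Then it holds at every word. Otherwise it would fail along an infinite chain of successive extensions, and $\delta=-1$ eventually on that chain.

By the corresponding recursion there is exactly one family $(\alpha_u)_{u\in\calw}$ such that
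\begin{equation}\label{alpha}
\alpha_u=\delta_u+\sum_{j\ge1}2^{-j}\,1_{\{\alpha_{uj}\le0\}} .
\end{equation}
Here one first determines the indicators $1_{\{\alpha_u\le0\}}$, which necessarily equal $1$ when $\delta_u=-1$. We call $\alpha_\emptyset=\alpha_\emptyset(\delta)$ the \emph{value} of the code.

\begin{lemma}\label{codes}
For every Borel $\varphi:[0,1]\to[0,1]$ there are $\delta^0\in\calc$ and $\delta^1\in\{0,1\}^{\calw}$ such that, for each $a\in[0,1]$, $\delta^0+a\delta^1$ is a well founded code with value $\varphi(a)$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the class of sets $\{a\in[0,1]:\alpha_\emptyset(\delta^0+a\delta^1)\le0\}$, where $\delta^1\in\{0,1\}^{\calw}$ and $\delta^0+a\delta^1$ is a well founded code for every $a\in[0,1]$.

For $q\in[0,1]$ take $\delta_\emptyset=a-q-1$, and $\delta_u=-1$ for $u\ne\emptyset$. The value is $a-q$, so $[0,q]\in\mathcal S$.

Suppose that the families of codes $\delta^{(j)}$ represent the sets $B_j\in\mathcal S$. Put $\delta_\emptyset=0$ and $\delta_{ju}=\delta^{(j)}_u$. This is a family of the same kind, with value
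\begin{equation}\label{join}
\sum_{j\ge1}2^{-j}1_{B_j}(a).
\end{equation}
It represents the complement of $\bigcup_jB_j$. Thus $\mathcal S$ is a $\sigma$-field, and it contains the Borel sets. Finally, the binary expansion writes $\varphi$ in the form \eqref{join} with Borel sets $B_j$.
\end{proof}

\subsection{The generator}

We split $K$ into
\[
K_0=[0,1),\qquad K_j=[2-2^{1-j},2-2^{-j})\quad(j\ge1),\qquad K_*=[2,3).
\]
The sets $K_j$, $j\ge1$, partition $[1,2)$ and have lengths $2^{-j}$. A history is \emph{active} if none of its marks lies in $K_*$. Its \emph{word} $u(D)$ is then obtained by deleting the marks in $K_0$ and replacing each mark in $K_j$ by $j$.

For $v\in L^1(K)$ we define
\begin{align*}
\sfa(v)&=\int_2^3\chi_0(v(x))\,dx+\int_1^2\chi(v(x))^+\,dx,\\
\kappa(v)&=\max_{0\le r\le1}\Big|\int_0^r\chi(v(x))\,dx\Big|+\int_0^1\big(1-|\chi(v(x))|\big)\,dx .
\end{align*}
Both functionals are Lipschitz on $L^1(K)$, and $-2\le\sfa\le1$. For $x\in[0,2)$, $\alpha\in[-2,1]$ and $k\in[0,1]$ we put
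\begin{align*}
\theta_x(\alpha,k)&=\begin{cases}
(\alpha-k)\,\alpha\sin(2\pi x/\alpha)&\text{if }x<1\text{ and }k<\alpha,\\
k-\alpha&\text{otherwise,}
\end{cases}\\
\beta(\alpha,x)&=\begin{cases}
1&\text{if }\alpha\le0,\\
-1&\text{if }\alpha>0,\ x\ge1,\\
\sgn\sin(2\pi x/\alpha)&\text{if }\alpha>0,\ x<1.
\end{cases}
\end{align*}

\begin{lemma}\label{gadget}
\begin{enumerate}
\item[(a)] $0<\kappa(v)\le1$ for every $v$. If $\chi(v)$ is a.e.\ constant on $K_0$, then $\kappa(v)=1$.
\item[(b)] If $\alpha>0$ and $\chi(v)=\beta(\alpha,\cdot)$ a.e.\ on $K_0$, then $\kappa(v)\le\alpha/2$.
\item[(c)] The functions $\theta_x$ are bounded and Lipschitz, uniformly in $x$. The sign of $\theta_x(\alpha,k)$ is $1$ if $k>\alpha$, and $\beta(\alpha,x)$ if $k<\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first term of $\kappa$ is at most $\int_0^1|\chi(v)|$, with equality for constants. If it vanishes, then $\chi(v)=0$ a.e.\ on $K_0$ and the second term equals $1$.

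(b) The second term vanishes, and the primitive of $\beta(\alpha,\cdot)$ stays in $[0,\alpha/2]$.

(c) For $x<1$, the function $\theta_x$ is continuous across the line $k=\alpha$. On the convex region $0\le k<\alpha\le1$ we have $(\alpha-k)/\alpha\le1$, so its partial derivatives are bounded there by $2+2\pi$. The other assertions follow from the definitions.
\end{proof}

Let $\sigma(t)=R((1-t)/2)$. Given $D$, write $\tau=\tau(D)$ and $\bar\tau=(1+\tau)/2$, so that $R(\bar\tau-\tau)=\sigma(\tau)$. Given $t<1$, $y$ and $\zeta$, write $v=(y+\zeta)/\sigma(t)$. We set $F=0$ if $t=1$ or if $D$ is not active. For the empty history we set
\begin{equation}\label{F0}
F(\emptyset,t,y,\zeta)=\sigma(t)\,\sfa(v)\Big/\int_0^1\sigma(s)\,ds .
\end{equation}
For an active history of depth $n\ge1$ with last mark $x$ we set
\begin{equation}\label{F1}
F(D,t,y,\zeta)=\begin{cases}
\Gamma_1(\bar\tau-t,y)&\text{if }t<\bar\tau,\\
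\sigma(t)\,\theta_x\big(\sfa(v),2^{-n}\kappa(v)\big)&\text{if }\bar\tau\le t<1.
\end{cases}
\end{equation}
The factor $\sigma(t)$ cancels the denominator of $v$. Hence \eqref{F0} and the second line of \eqref{F1} are bounded and Lipschitz in $(y,\zeta)$, uniformly in $(D,t)$. Together with \eqref{Gmod}, this gives Hypothesis \ref{hyp}.

The code enters only through the terminal condition. For bounded $\delta\in\R^{\calw}$ we define
\[
g_\delta(D\oplus(t,x))=\sigma(t)\,\delta_{u(D)}\qquad\text{if $D$ is active and }x\in K_*,
\]
and $g_\delta=0$ on all other histories. We put $\xi(\delta)=g_\delta(\sfD_1)$. This variable is bounded and linear in $\delta$. By dominated convergence, $\delta\mapsto\xi(\delta)$ is continuous from $\calc$ to $L^1(\calf_1)$.

\subsection{Existence and uniqueness}

\begin{proposition}\label{eval}
Let $\delta$ be a well founded code. Equation \eqref{bsde} with the generator \eqref{F0}--\eqref{F1} and $\xi=\xi(\delta)$ has exactly one solution, and $Y_0=\alpha_\emptyset(\delta)$.
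\end{proposition}

\begin{proof}
We work with the system \eqref{ode}. By Fubini's theorem, a property that holds a.e.\ on $H_{n+1}$ holds at $D\oplus(t,x)$ for a.e.\ $D\in H_n$ and a.e.\ $(t,x)$. There are only countably many words and depths, so we shall discard only countably many null sets.

\smallskip\noindent\emph{Step 1: the equation of one history.}
Let $y$ solve \eqref{ode}. If $D$ is not active, then $y_D\equiv g_\delta(D)$. For active $D$ put
\[
b(D)=\chi\Big(\frac{y_D(\tau)}{\sigma(\tau)}\Big),\qquad
v_{D,t}(x)=\frac{y_{D\oplus(t,x)}(t)}{\sigma(t)} .
\]
Then
\begin{equation}\label{read}
\sfa(v_{D,t})=\delta_{u(D)}+\int_1^2b(D\oplus(t,x))^+dx,\qquad
\chi(v_{D,t})=b(D\oplus(t,\cdot))\ \text{ on }K_0 .
\end{equation}
If $D$ has depth $n\ge1$ and last mark $x$, let $\vartheta_D(t)=\theta_x(\sfa(v_{D,t}),2^{-n}\kappa(v_{D,t}))$.

Suppose that $\vartheta_D$ has a.e.\ the same sign $\varsigma\in\{-1,1\}$ on $(\bar\tau,1)$. We claim that the equation for $y_D$ then has exactly one solution, namely
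\begin{equation}\label{explicit}
y_D(t)=\int_{t\vee\bar\tau}^1\sigma(s)\vartheta_D(s)\,ds+\varsigma R\big((\bar\tau-t)^+\big),
\end{equation}
and hence that $b(D)=\varsigma$. The formula is clear for $t\ge\bar\tau$, and it gives $\varsigma y_D(\bar\tau)>0$. The continuous function $\varsigma y_D(t)-R(\bar\tau-t)$ on $[\tau,\bar\tau]$ is therefore positive at $\bar\tau$. By \eqref{Gamma} its derivative vanishes wherever it is positive. So it is constant, which proves the claim.

\smallskip\noindent\emph{Step 2: identification of $b$.}
We prove by induction on the word $u$ that
\begin{equation}\label{claim}
b(D)=\beta(\alpha_u,x)\quad\text{for a.e.\ active $D\ne\emptyset$ with word $u$, where $x$ is the last mark of $D$.}
\end{equation}

If $\delta_u=-1$, then $\alpha_u\le0$, and $\sfa(v_{D,t})\le0$ by \eqref{read}. Since $\kappa>0$, we get $\vartheta_D>0$. Step 1 gives $b(D)=1$, as required.

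Now suppose that \eqref{claim} holds for all the words $uj$. For $x\in K_j$ we have $\beta(\alpha_{uj},x)^+=1_{\{\alpha_{uj}\le0\}}$. So \eqref{read} and \eqref{alpha} give
\[
\sfa(v_{D,t})=\alpha_u\qquad\text{for a.e.\ $(D,t)$ with }u(D)=u .
\]
If $\alpha_u\le0$, we conclude as before.

Let $\alpha_u>0$. At every depth $n$ with $2^{-n}<\alpha_u$ we have $2^{-n}\kappa<\alpha_u$. Since $\beta(\alpha_u,x)\ne0$ for a.e.\ $x$, Lemma \ref{gadget}(c) and Step 1 give \eqref{claim} at these depths. Suppose next that \eqref{claim} holds for the word $u$ at depth $n+1$, and let $D$ have word $u$ and depth $n\ge1$. Its extensions by a mark in $K_0$ have the same word. So \eqref{read} and Lemma \ref{gadget}(b) give
\begin{equation}\label{propagate}
2^{-n}\kappa(v_{D,t})\le\alpha_u/2<\alpha_u .
\end{equation}
Thus \eqref{claim} holds at depth $n$, and by descending induction at every depth.

\smallskip\noindent\emph{Step 3: conclusion.}
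By \eqref{read} and \eqref{claim}, for a.e.\ active $D$ with word $u$, depth $n\ge1$ and last mark $x$,
\begin{equation}\label{vartheta}
\vartheta_D(t)=\theta_x\big(\alpha_u,2^{-n}\kappa_u\big)\quad\text{for a.e.\ }t,
\end{equation}
where $\kappa_u$ is the value of $\kappa$ at any function equal to $\beta(\alpha_u,\cdot)$ on $K_0$. This number does not depend on the solution, and by Lemma \ref{gadget} its sign is $\beta(\alpha_u,x)$. So \eqref{explicit} determines $y_D$. Moreover, \eqref{F0} gives
\[
y_\emptyset(t)=\alpha_\emptyset\int_t^1\sigma(s)\,ds\Big/\int_0^1\sigma(s)\,ds .
\]
This proves uniqueness and $Y_0=\alpha_\emptyset$.

For existence, define $y$ by the last formula, by \eqref{explicit} and \eqref{vartheta} with $\varsigma=\beta(\alpha_u,x)$, and by $y_D\equiv g_\delta(D)$ on the histories that are not active. This Borel family satisfies \eqref{claim}. By \eqref{read}, the function $\vartheta_D$ computed from it is \eqref{vartheta}, and $\sfa(v_{\emptyset,t})=\alpha_\emptyset$. Hence it solves \eqref{ode}.
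\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\delta^0,\delta^1$ from Lemma \ref{codes}, put $\xi^i=\xi(\delta^i)$, and apply Proposition \ref{eval} to $\delta^0+a\delta^1$.
\end{proof}

The next result shows that the class of Borel functions in Theorem \ref{main} cannot be enlarged.

\begin{proposition}\label{converse}
Assume Hypothesis \ref{hyp}. Let $P$ be a Polish space, and let $a\mapsto\xi^a$ be a continuous map from $P$ to $L^1(\calf_1)$ with each $\xi^a$ bounded. Let $B\subset P$ be a Borel set such that \eqref{bsde} with $\xi=\xi^a$ has exactly one solution $(Y^a,Z^a)$ for every $a\in B$. Then $a\mapsto Y_0^a$ is Borel on $B$.
\end{proposition}

\begin{proof}
Consider the Polish space of quadruples $(a,y_0,U,Z)$, where $a\in P$, $y_0\in\R$, and $U\in L^1(d\PP\,dt)$ and $Z\in L^1(d\PP\,dt\,dx)$ are predictable. To such a quadruple we associate
\[
V_t=y_0-\int_0^tf(s,U_s,Z_s)\,ds+\int_0^t\!\!\int_KZ_s(x)\,\mu(ds,dx).
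\]
This process depends continuously on the quadruple for the norm $\E\sup_t|V_t|$. So the conditions $V=U$ a.e.\ and $V_1=\xi^a$ define a closed set. Its points correspond to the solutions, because all solutions are bounded. The part of this set that lies over $B$ projects bijectively onto $B$. By the Lusin--Souslin theorem \cite[15.1, 15.2]{Ke}, a continuous injection from a Borel subset of a Polish space into a Polish space has a Borel inverse. The result follows.
\end{proof}

\section{Approximation schemes}\label{s-approx}

\subsection{Equations with finitely many jumps}

The scheme of \cite[Section 4]{C} replaces $\xi$ by $\xi1_{\{S_m>1\}}$ and $f$ by $f1_{\{t\le S_m\}}$. We call the result the \emph{$m$-th truncated equation} and write $Y^m$ for a solution. By Lemma \ref{reduction}, it amounts to setting $y_D=0$ at depths $n\ge m$ and solving \eqref{ode} at depths $n<m$.

For an Osgood modulus the scheme converges. The argument is of a standard kind (compare \cite{Mao}); we include it to show that Theorem \ref{main} covers every modulus that it could.

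\begin{proposition}\label{osgood}
Assume Hypothesis \ref{hyp} with an Osgood modulus. For every bounded $\xi$, equation \eqref{bsde} and its truncations have unique solutions, and $Y_0^m\to Y_0$. Moreover, $\xi\mapsto Y_0$ is continuous on $L^\infty(\calf_1)$.
\end{proposition}

\begin{proof}
The modulus $\bar\rho(r)=C(\rho(r)+6r)$ is also Osgood. For two bounded families $y,y'$, let $e_n(t)$ be the essential supremum over $D\in H_n$ of $\sup_{s\ge t\vee\tau(D)}|y_D(s)-y'_D(s)|$. The functions $e_n$ are nonincreasing, hence continuous outside a countable set. If both families satisfy \eqref{ode} at depth $n$, with data $g$ and $g'$, then
\begin{equation}\label{bihari}
e_n(t)\le\|g-g'\|_{L^\infty(H_n)}+\int_t^1\bar\rho\big(e_n(s)\vee e_{n+1}(s)\big)\,ds .
\end{equation}
Taking the supremum over $n$ and applying Bihari's inequality gives uniqueness and continuous dependence.

A truncated system is solved by descending induction on the depth. Each step is an ordinary differential equation with a bounded Osgood right-hand side, whose unique solution is Borel in the parameter $D$. Let $e_n^{m,m'}$ compare the truncations of orders $m$ and $m'$. These functions are uniformly bounded, and for $n<m\wedge m'$ they satisfy \eqref{bihari} without its first term. By Fatou's lemma, $e=\sup_n\limsup_{m,m'\to\infty}e_n^{m,m'}$ satisfies $e(t)\le\int_t^1\bar\rho(e(s))\,ds$. Hence $e=0$. So the truncations converge uniformly at each depth, outside a null set, and the limit solves \eqref{ode}.
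\end{proof}

In the rest of this section $\rho$ is not Osgood and $f$ is the generator \eqref{F0}--\eqref{F1}.

\begin{proposition}\label{wrong}
There is a bounded $\xi$ for which \eqref{bsde} and all its truncations of order $m\ge7$ have unique solutions, and
\[
Y_0=1,\qquad Y_0^m=0\quad\text{for all }m\ge7 .
\]
\end{proposition}

\begin{proof}
Let $\epsilon_k=3^{-2^k}$. Take $\xi=\xi(\delta)$, where $\delta_u=0$ for words of length at most one, $\delta_{jk}=\epsilon_k-1$, and $\delta_u=-1$ for longer words. Then $\alpha_{jk}=\epsilon_k$, $\alpha_j=0$ and $\alpha_\emptyset=1$. So $Y_0=1$ by Proposition \ref{eval}.

We solve the $m$-th truncation by descending induction on the depth, using Step 1 of the proof of Proposition \ref{eval}. At depth $m-1$ we have $v_{D,t}=0$, so $\sfa=0$, $\kappa=1$ and $b=1$ for active histories. At depths $n\le m-2$ the relations \eqref{read} hold, and we distinguish the words by their length.

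\emph{Words of length at least three.} Here $\sfa\le0$, so $b=1$.

\emph{Words $jk$.} Here $\sfa=\epsilon_k$, and $\kappa=1$ at depth $m-2$. If $\epsilon_k<2^{2-m}$, then $b=1$ and $\kappa=1$ at all depths $n\le m-2$. If $\epsilon_k>2^{2-m}$, then $b=\beta(\epsilon_k,x)$ at depth $m-2$, and at smaller depths by the argument of \eqref{propagate}. Equality cannot occur.

\emph{Words $j$.} At depth $m-2$ we have $\sfa=1$, so $b=\beta(1,x)$. At depths $n\le m-3$,
\[
\sfa=\eta_m:=\sum_{k:\ \epsilon_k<2^{2-m}}2^{-k}\ \ge\ \frac1{2m}\ >\ 2^{3-m}.
\]
For the first inequality, keep only the least $k$ with $2^k\ge m$; the second holds for $m\ge7$. Therefore $b=\beta(\eta_m,x)$ at depth $m-3$, and at smaller depths by the argument of \eqref{propagate}. In particular, $b=-1$ whenever $n\le m-2$ and the last mark lies in $[1,2)$.

\emph{The empty word.} At depth $m-2$ we have $\sfa=1$, and at smaller depths $\sfa=0$.

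In every case with $n\ge1$, the function $\vartheta_D$ has a constant nonzero sign for a.e.\ $D$. So the truncated system has exactly one solution, and \eqref{F0} gives $Y_0^m=0$.
\end{proof}

\subsection{General schemes and the Kolmogorov equation}

Let $\calu\subset L^\infty(\calf_1)$ be the set of terminal conditions for which \eqref{bsde} has exactly one solution. For $\xi\in\calu$ we write $Y_0(\xi)$ for its initial value.

\begin{theorem}\label{noscheme}
Let $\rho$ be a modulus that is not Osgood, and let $f$ be given by \eqref{F0}--\eqref{F1}.
\begin{enumerate}
\item[(a)] No Borel function on $L^\infty(\calf_1)$ agrees with $Y_0$ on $\calu$. Consequently, for every sequence of Borel functions $\Sigma_m:L^\infty(\calf_1)\to\R$ there is $\xi\in\calu$ such that $\Sigma_m(\xi)$ does not converge to $Y_0(\xi)$.
\item[(b)] $\calu$ is not a Borel subset of $L^1(\calf_1)$.
\item[(c)] There is no Borel function $(\delta,D,t)\mapsto y^\delta_D(t)$ that solves \eqref{ode} with $g=g_\delta$ for every $\delta\in\calc$.
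\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma$ be a real Borel function on a metric space $E$. The set $\{\Sigma=1\}$ belongs to the additive Borel class of some countable order $\iota$. So does its preimage under any continuous map $J:[0,1]\to E$. By Lebesgue's hierarchy theorem \cite[22.4]{Ke}, some Borel set $B\subset[0,1]$ does not belong to that class. Hence $\Sigma\circ J\ne1_B$ for every continuous $J$.

Take $E=L^\infty(\calf_1)$ and $J(a)=\xi^0+a\xi^1$, with $\xi^0,\xi^1$ given by Theorem \ref{main} for $\varphi=1_B$. This proves the first assertion of (a). The second follows, since the function equal to $\lim_m\Sigma_m$ where the limit exists, and to $0$ elsewhere, is Borel.

Taking $E=\calc$ and using Lemma \ref{codes}, we see in the same way that no Borel function on $\calc$ agrees with $\alpha_\emptyset$ on the well founded codes. If (b) failed, Proposition \ref{converse}, applied to the Borel set $\{\delta:\xi(\delta)\in\calu\}$, would give such a function. If (c) failed, $\delta\mapsto y^\delta_\emptyset(0)$ would be one. In both cases we have used Proposition \ref{eval}.
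\end{proof}

\begin{remark}
Part (a) applies to Picard iteration and to the replacement of $f$ by Lipschitz generators, since these produce continuous functions of $\xi$. It also excludes convergence in probability of a randomized method whose output $\widehat Y_m$ has a law that is Borel in $\xi$: take $\Sigma_m=\tan\E[\arctan\widehat Y_m]$.
\end{remark}

\begin{remark}
The pair $(\delta,\sfD_t)$ is a time-inhomogeneous pure jump Markov process on the Polish space $\calc\times H$, with total jump rate $3$. The system in (c) is its nonlinear Kolmogorov equation in the sense of \cite{CF14}. The terminal function $g_\delta(D)$ is bounded, and the nonlinearity is $F(D,t,y,\zeta)-\int_K\zeta(x)\,dx$. Thus this equation has no Borel solution, although its nonlinearity is uniformly continuous in $(y,\zeta)$.
\end{remark}

\section{Brownian and mean-field equations}\label{s-brown}

In this section $W$ is a real Brownian motion on $[0,1]$, $(\calf_t)$ is its augmented filtration, and $\E_t=\E[\,\cdot\mid\calf_t]$. We consider the $\R^2$-valued equation
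\begin{equation}\label{brown}
Y_t+\int_t^1Z_s\,dW_s=\xi+\int_t^1f(s,Y_s)\,ds ,
\end{equation}
with $\xi$ bounded and $f$ bounded and progressively measurable. A \emph{solution} is an adapted pair satisfying \eqref{brown}, with $Y$ continuous and $\int Z\,dW$ a martingale. By the martingale representation theorem, this is the same as a continuous process with
\[
Y_t=\E_t\Big[\xi+\int_t^1f(s,Y_s)\,ds\Big].
\]
Such a $Y$ is bounded, so these are exactly the usual $L^p$ solutions, for any $p\in(1,\infty)$. We use the same notion on subintervals and for mean-field equations. Throughout, $\rho$ is a modulus that is not Osgood.

\begin{theorem}\label{mainW}
There is a bounded progressively measurable $f:\Omega\times[0,1]\times\R^2\to\R^2$, with $|f(t,y)-f(t,y')|\le C\rho(|y-y'|)$, that has the following property. For every Borel $\varphi:[0,1]\to[0,1]$ there are bounded $\calf_1$-measurable vectors $\xi^0,\xi^1$ such that, for every $a\in[0,1]$, equation \eqref{brown} with $\xi=\xi^0+a\xi^1$ has exactly one solution, and its second component satisfies $Y_0^2=\varphi(a)$.
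\end{theorem}

Theorem \ref{noscheme}(a) therefore holds for this equation too, with the same proof.

\begin{theorem}\label{mf}
There is a bounded progressively measurable $f:\Omega\times[0,1]\times\R^2\times\R^2\to\R^2$, with
\[
|f(t,y,\bar y)-f(t,y',\bar y')|\le C\big(\rho(|y-y'|)+|\bar y-\bar y'|\big),
\]
such that the equation
\begin{equation}\label{mfeq}
Y_t+\int_t^1Z_s\,dW_s=\int_t^1f(s,Y_s,\E Y_s)\,ds
\end{equation}
has no solution in the above sense.
\end{theorem}

\subsection{Two scalar equations}

Brownian noise cannot be switched off while a sign is being amplified. We therefore need an amplifier that works for a positive random input even when its essential infimum is zero. We also need a way to reset a coordinate.

\begin{lemma}\label{scalar}
Let $0\le p<q\le1$, $0<c\le1$ and $A\in\calf_p$, and let $\eta$ be bounded and $\calf_q$-measurable. Consider on $A\times[p,q]$ a scalar equation with terminal value $\eta$.
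\begin{enumerate}
\item[(a)] Let the generator be $\Gamma_c(q-t,y)$, and let $\varsigma\eta>0$ a.s.\ on $A$, where $\varsigma\in\{-1,1\}$. Then the only solution is $U_t=\E_t\eta+\varsigma cR(q-t)$.
\item[(b)] Let the generator be $-\Gamma_c(t-p,y)$, and let $|\eta|\le cR(q-p)$ on $A$. Then the only solution is $U_t=\frac{R(t-p)}{R(q-p)}\E_t\eta$. In particular, $U_p=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitution shows that both formulas give solutions. In (b) the generator is Lipschitz on $[p',q]$ for each $p'>p$, so uniqueness follows by continuity at $p$.

In (a) we may take $\varsigma=1$. Let $U$ be a solution and put $r_t=cR(q-t)$. On $A$ we have $U_t\ge\E_t\eta-r_t\ge-r_t$. Fix $t<q$, and set
\[
A'=A\cap\{U_t<r_t\},\qquad \tau=\inf\{s\ge t:U_s\ge r_s\}.
\]
Since $U_q>0=r_q$, continuity gives $\tau<q$ and $U_\tau=r_\tau$ on $A'$. On $A'\times[t,\tau]$ we have $|U|\le r$, so the generator equals $-(r'/r)U$. Hence $U/r$ is there a local martingale bounded by $1$. Stopping at $\tau\wedge q'$ and letting $q'\uparrow q$, we get $U_t/r_t=\E_t[U_\tau/r_\tau]=1$ on $A'$. So $\PP(A')=0$. Thus $U\ge r$ on $A$, the generator equals $-r'$, and the formula follows.
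\end{proof}

\subsection{Evaluation of a code}

\begin{proposition}\label{block}
Let $0\le p<q\le1$ and $0<\varepsilon\le1$. There are a number $\lambda\in(0,1]$, a generator $f=(f^1,f^2)$ on $[p,q]$, and a linear map $\delta\mapsto\xi(\delta)$ from bounded elements of $\R^{\calw}$ to real $\calf_q$-measurable variables, with the following properties.
\begin{enumerate}
\item[(a)] $|f|\le C$ and $|f(t,y)-f(t,y')|\le C\rho(|y-y'|)$, where $C$ depends only on $\rho$.
\item[(b)] $\int_p^q\sup_y|f^i(t,y)|\,dt\le\varepsilon$ for $i=1,2$, and $|\xi(\delta)|\le\varepsilon\sup_u|\delta_u|$.
\item[(c)] For every well founded code $\delta$, the equation on $[p,q]$ with $Y_q=(\xi(\delta),0)$ has exactly one solution, and $Y_p^2=\lambda\,\alpha_\emptyset(\delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.}
For $n\ge0$ let $t_n=q-(q-p)2^{-n}$. We divide the $n$-th \emph{stage} $[t_n,t_{n+1})$ into five consecutive intervals $I_1,\dots,I_5$ of equal length $h_n\le1/10$. The right endpoint of $I_j$ is denoted by $s_j$; the index $n$ is omitted from $I_j$ and $s_j$.

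Let $X_{n+1}$ be a function of the increment of $W$ over $I_3$, chosen to be uniformly distributed on $K$. Let $G_{n+1}$ be the increment over $I_4$ divided by $\sqrt{h_n}$. Let $\Omega_n$ be the event that none of $X_1,\dots,X_n$ lies in $K_*$, and on $\Omega_n$ let $u_n$ be the word of these marks. Note that $\PP(\Omega_n)=(2/3)^n$. We put
\[
\sigma_0=\varepsilon,\qquad
\sigma_n=\min\Big(R(h_n),\frac{\sigma_{n-1}}{10}\Big),\quad c_n=\frac{\sigma_n}{R(h_n)}\quad(n\ge1),\qquad
\gamma_n=\frac{h_n\sigma_{n+1}}3\quad(n\ge0).
\]
We take $\lambda=\gamma_0$, and $\xi(\delta)=\sigma_{n+1}\delta_{u_n}$ on $\Omega_n\setminus\Omega_{n+1}$.

For $n\ge1$ define the random function
\[
\Theta_n(w)=(w^-\wedge1)+e_n(w^+\wedge2^{-n}),\qquad
e_n(s)=\begin{cases}
-s&\text{if }X_n\ge1,\\[2pt]
\dfrac{s^2\sin(G_n/s)}{1+G_n^2}&\text{if }X_n<1,
\end{cases}
\]
with $e_n(0)=0$. It is $\calf_{t_n}$-measurable, bounded by $1$ and $2$-Lipschitz. For $n\ge0$ let
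\[
\psi_n(v)=\chi(v)^+1_{\{1\le X_{n+1}<2\}}+\chi_0(v)1_{\{X_{n+1}\ge2\}} .
\]
During stage $n$ the generator vanishes outside $\Omega_n$. On $\Omega_n$, for $n\ge1$, it is given by the following table, in which $v=y^1/\sigma_{n+1}$.
\[
\begin{array}{c|l|l}
 & f^1 & f^2\\ \hline
I_1 & \Gamma_{c_n}(s_1-t,y^1) & -\Gamma_{c_n}(t-t_n,y^2)\\
I_2 & \gamma_n\Theta_n(y^2/\gamma_n) & 0\\
I_3 & -\Gamma_{c_n}(t-s_2,y^1) & 0\\
I_4 & 0 & -\sigma_{n+1}2^{-n-3}|\chi(v)|\,1_{\{X_{n+1}<1\}}\\
I_5 & 0 & \sigma_{n+1}\big(\psi_n(v)-2^{-n-3}(1-|\chi(v)|)\,1_{\{X_{n+1}<1\}}\big)
\end{array}
\]
In stage $0$ we set $f=(0,\sigma_1\psi_0(y^1/\sigma_1))$ on $I_5$, and $f=0$ elsewhProperty (a) follows from \eqref{Gmod}, because the remaining entries are uniformly bounded and Lipschitz. During stage $n\ge1$, the integrals of $\sup_y|f^1|$ and $\sup_y|f^2|$ are at most $3\sigma_n$ and $2\sigma_n$. For every $n\ge0$, the contribution of $I_4\cup I_5$ is at most $\sigma_{n+1}$. Since $\sum_{j>n}\sigma_j\le\sigma_n/9$, property (b) follows.

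\smallskip\noindent\emph{Step 2: one stage.}
Let $Y$ be a solution and let $n\ge1$. The bounds just stated give, on $\Omega_n$,
\[
|Y^1_{s_3}|\le2\sigma_{n+1}+3\sum_{j>n}\sigma_j\le\sigma_n,\qquad
|Y^2_{s_1}|\le\sigma_{n+1}+2\sum_{j>n}\sigma_j\le\sigma_n .
\]
By Lemma \ref{scalar}(b), $Y^1_{s_2}=0$ and $Y^2_{t_n}=0$ on $\Omega_n$. Outside $\Omega_n$ we have $Y=(\xi(\delta),0)$ from time $t_n$ on. We may therefore write
\[
Y_{t_n}=(\sigma_nv_n,0)\quad(n\ge1),\qquad\text{with }v_{n+1}=\delta_{u_n}\text{ on }\Omega_n\setminus\Omega_{n+1}\quad(n\ge0).
\]
Fix $n\ge1$, work on $\Omega_n$, and let $M_t=\E_tv_{n+1}$. Then $Y^1=\sigma_{n+1}M$ on $I_4\cup I_5$. For $t\in I_2$ it follows that $Y_t^2=\gamma_nw_t$, where $w_t=\sfa_t-2^{-n}\kappa_t$ and
\begin{align*}
\sfa_t&=\delta_{u_n}+\frac3{h_n}\,\E_t\Big[1_{\{1\le X_{n+1}<2\}}\int_{I_5}\chi(M_s)^+ds\Big],\\
\kappa_t&=\frac3{8h_n}\,\E_t\Big[1_{\{X_{n+1}<1\}}\Big(\int_{I_4}|\chi(M_s)|\,ds+\int_{I_5}(1-|\chi(M_s)|)\,ds\Big)\Big].
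\end{align*}
The martingale $M$ is continuous at $s_4$, so the two integrals in $\kappa_t$ cannot both vanish. Since $X_{n+1}$ is independent of $\calf_t$, we obtain
\begin{equation}\label{kpos}
0<\kappa_t\le\tfrac14,\qquad \sfa_t\le\delta_{u_n}+1 .
\end{equation}
Finally, $Y^1_{s_1}=\gamma_n\E_{s_1}\int_{I_2}\Theta_n(w_t)\,dt$. Consider an $\calf_{t_n}$-measurable event on which $\Theta_n(w_t)$ has a fixed sign $\varsigma\in\{-1,1\}$ for a.e.\ $t\in I_2$. On such an event Lemma \ref{scalar}(a) gives
\begin{equation}\label{vn}
v_n=\varsigma+\frac{\gamma_n}{\sigma_n}\,\E_{t_n}\int_{I_2}\Theta_n(w_t)\,dt,\qquad\text{and so }\varsigma v_n\ge1 .
\end{equation}

\smallskip\noindent\emph{Step 3: induction on words.}
We claim that, for every word $u$ and every $n\ge1$, the following holds on $\Omega_n\cap\{u_n=u\}$ for $t\in I_2$.
\begin{enumerate}
\item[(i)] If $\alpha_u\le0$, then $w_t<0$.
\item[(ii)] If $\alpha_u>0$, then $w_t\wedge2^{-n}$ equals a constant $\bar w_n\in(0,\alpha_u]$, which depends on $u$ but not on the solution.
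\end{enumerate}
By \eqref{vn}, (i) implies $v_n\ge1$, while (ii) implies $v_n\le-1$ when $X_n\ge1$.

If $\delta_u=-1$, the claim follows from \eqref{kpos}. Suppose that it holds for all the words $uj$. For $s\in I_5$ we then have $\chi(M_s)^+=1_{\{\alpha_{uj}\le0\}}$ on $\{X_{n+1}\in K_j\}$, so $\sfa_t=\alpha_u$. With \eqref{kpos}, this proves (i).

Let $\alpha_u>0$. If $\frac54\,2^{-n}\le\alpha_u$, then (ii) holds with $\bar w_n=2^{-n}$. Suppose that (ii) holds at $n+1$, and write $\bar w=\bar w_{n+1}\le1/2$. On $\{X_{n+1}<1\}$, formula \eqref{vn} gives $v_{n+1}=\Lambda(G_{n+1})$, where $\Lambda$ is a deterministic function that satisfies, a.e.,
\[
|\Lambda(x)|\ge1,\qquad|\Lambda(x)-\sgn\sin(x/\bar w)|\le\bar w^2 .
\]
On this event the integral over $I_5$ in $\kappa_t$ vanishes. The integral over $I_4$ is a function of the increments of $W$ in $I_4$. Hence $\kappa_t$ is a constant determined by $n$ and $\bar w$.

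To bound this constant, note that $\sgn\sin(x/\bar w)$ has a primitive bounded by $\pi\bar w/2$. A Gaussian density of variance $r$ has total variation $2/\sqrt{2\pi r}$. Integration by parts therefore gives, on $\{X_{n+1}<1\}$,
\[
|M_s|\le\bar w\sqrt{\frac{\pi}{2r}}+\bar w^2,\qquad s\in I_4,\quad r=\frac{s_4-s}{h_n}.
\]
Integrating over $r\in(0,1)$, we get $\kappa_t\le(\sqrt{2\pi}\,\bar w+\bar w^2)/8\le\alpha_u/2$. So $w_t$ is a constant in $[\alpha_u/2,\alpha_u]$, and (ii) holds at $n$. Descending induction proves the claim.

\smallskip\noindent\emph{Step 4: conclusion.}
We now know that $\sfa_t=\alpha_{u_n}$ in all cases. In case (i) we have $M\ge1$ on $I_4\cup I_5$ when $X_{n+1}<1$, so $\kappa_t=1/8$. Thus, in both cases, $\Theta_n(w_t)$ equals on $\Omega_n$ an a.s.\ nonzero $\calf_{t_n}$-measurable variable $\Theta_n^*$ that does not depend on the solution. By \eqref{vn},
\begin{equation}\label{vstar}
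v_n=\sgn\Theta_n^*+\frac{h_n\gamma_n}{\sigma_n}\,\Theta_n^*\qquad\text{on }\Omega_n .
\end{equation}
The values $Y_{t_n}$, $n\ge1$, are therefore determined. Within each stage, $Y$ is then determined on $I_5,\dots,I_1$ in turn, by conditional expectations and Lemma \ref{scalar}. This proves uniqueness. Stage $0$ gives
\[
Y_p^2=\gamma_0\Big(\delta_\emptyset+\sum_{j\ge1}2^{-j}1_{\{\alpha_j\le0\}}\Big)=\lambda\alpha_\emptyset .
\]

For existence, note that the recursion of Step 3 defines the constants $\bar w_n$, and hence $\Theta_n^*$, without reference to a solution. Define $v_n$ by \eqref{vstar} on $\Omega_n$, and as $\xi(\delta)/\sigma_n$ elsewhere. Solve stage $n$ backwards from $(\sigma_{n+1}v_{n+1},0)$. Since $|v_{n+1}|\le2$ on $\Omega_n$, Lemma \ref{scalar}(b) applies on $I_3$ and $I_1$. For $n\ge1$, the computations above give $\Theta_n(w_t)=\Theta_n^*$, so the value obtained at $t_n$ is $(\sigma_nv_n,0)$. The stages thus join into a bounded continuous process. It equals $(\xi(\delta),0)$ after $t_n$ outside $\Omega_n$, and $\PP(\Omega_n)\to0$. Letting $n\to\infty$ in $Y_t=\E_t[Y_{t_n}+\int_t^{t_n}f(s,Y_s)\,ds]$ shows that it is a solution.
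\end{proof}

\begin{proof}[Proof of Theorem \ref{mainW}]
Apply Proposition \ref{block} on $[0,1]$ with $\varepsilon=1$. Use the generator $\lambda^{-1}f(t,\lambda y)$ and the vectors $\xi^i=\lambda^{-1}(\xi(\delta^i),0)$, where $\delta^0,\delta^1$ are given by Lemma \ref{codes}.
\end{proof}

\subsection{A mean-field equation without solutions}

\begin{proof}[Proof of Theorem \ref{mf}]
Define $\Psi(0)=1$, and $\Psi(a)=a/2$ for $0<a\le1$. No sequence in $[0,1]$ satisfies
\begin{equation}\label{regress}
a_k=\Psi(a_{k+1})\qquad\text{for all }k\ge0 .
\end{equation}
Indeed, all its terms would be positive, and then $0<a_0=2^{-k}a_k\le2^{-k}$ for every $k$. We construct $f$ so that a solution of \eqref{mfeq} would produce such a sequence.

Let $T_k=1-2^{-k}$, and divide $[T_k,T_{k+1})$ into four consecutive intervals $J_{k,1},\dots,J_{k,4}$ of equal length $l_k$. Choose $0<\varepsilon_k\le1\wedge R(l_k)$ with $\varepsilon_{k+1}\le\varepsilon_k/10$, and put $d_k=\varepsilon_k/R(l_k)$. Apply Proposition \ref{block} on the closure of $J_{k,1}$ with $\varepsilon=l_k\varepsilon_k/2$, and call the resulting objects $\lambda_k$, $f_k$ and $\xi_k$. By Lemma \ref{codes}, there are well founded codes $\delta_k^0+s\delta_k^1$, $s\in[0,1]$, with value $\Psi(1\wedge(s/\lambda_{k+1}))$. We define
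\[
f(t,y,\bar y)=\begin{cases}
f_k(t,y)&t\in J_{k,1},\\
\big(0,\,-\Gamma_{d_k}(t-\inf J_{k,2},y^2)\big)&t\in J_{k,2},\\
\big(l_k^{-1}\xi_k(\delta_k^0+\chi(\bar y^2)^+\delta_k^1),\,0\big)&t\in J_{k,3},\\
\big(-\Gamma_{d_k}(t-\inf J_{k,4},y^1),\,0\big)&t\in J_{k,4},
\end{cases}
\]
and $f=0$ at $t=1$. Here $\bar y^2$ is the second component of $\bar y$. The variables $\xi_k(\delta)$ are known at the end of $J_{k,1}$, so $f$ is progressively measurable. Its boundedness and modulus of continuity follow from \eqref{Gmod} and Proposition \ref{block}(a),(b).

Suppose that $Y$ solves \eqref{mfeq}, and put
\[
m_k=\chi(\E Y^2_{T_k})^+,\qquad a_k=1\wedge(m_k/\lambda_k).
\]
The integral of $|f^i|$ over $[T_j,T_{j+1}]$ is at most $3\varepsilon_j$, so $|Y^i_{T_{k+1}}|\le\varepsilon_k$ for $i=1,2$. We follow $Y$ backwards from $T_{k+1}$.

By Lemma \ref{scalar}(b), $Y^1$ vanishes at the left endpoint of $J_{k,4}$. On $J_{k,3}\cup J_{k,4}$ the component $Y^2$ is a martingale bounded by $\varepsilon_k$, and its mean is constant. Hence $Y^1=\xi_k(\delta_k^0+m_{k+1}\delta_k^1)$ at the left endpoint of $J_{k,3}$, and throughout $J_{k,2}$. By Lemma \ref{scalar}(b) again, $Y^2$ vanishes at the left endpoint of $J_{k,2}$.

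Proposition \ref{block}(c) now gives $Y^2_{T_k}=\lambda_k\Psi(a_{k+1})$. This is \eqref{regress}, a contradiction.
\end{proof}

\end{document}
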